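# Exact Recovery Thresholds of Masked Symmetric Nonnegative Matrix Factorization for Random Overlapping Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with many communities is often observed on few of its node pairs. For $r$ communities, completion guarantees based on rank alone require at least order $r$ observations per node. This paper shows that Masked Symmetric Nonnegative Matrix Factorization (Masked SymNMF) can succeed with polynomially fewer, without any sparsity constraint or penalty. We consider noiseless data $X=ZZ^T$, where the $n\times r$ nonnegative factor $Z$ has independent, identically distributed bounded entries and $s$ nonzeros per row on average. The diagonal and about $d$ random entries per row are observed, and the factorization has exactly $r$ columns. We assume that $r\le n^{1/4}$ and that $r$ grows faster than every power of $\log n$. If $\log^2 n\le s=o(\sqrt r)$, exact recovery by all global minimizers has a sharp threshold at $d=\frac{r}{2s}\log(nrs)$. If $\sqrt r\log n\le s=o(r)$, the threshold is $\sqrt{rs}$ up to a factor $\log^5 n$. Its exponent therefore jumps from $r^{1/2}$ to $r^{3/4}$ as $s$ passes $\sqrt r$. In the first regime, for atomless weights and exact arithmetic, we also give a polynomial-time algorithm that succeeds when $d\ge n^{\epsilon}r/s$, for any fixed $\epsilon>0$.

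## 1. Introduction

### 1.1. Background and Motivation

Nodes of social and biological networks usually belong to several communities. **Symmetric Nonnegative Matrix Factorization (SymNMF)** [14] describes this by writing a similarity matrix as $UU^T$, where row $i$ of $U\ge0$ lists the memberships of node $i$. For a matrix $X$ known only on an index set $E$, Liu, Gu and Zhang [16] proposed **Masked SymNMF**:
$$
\min_{U\in\mathbb R_+^{n\times r}}\ \tfrac12\|\mathcal P_E(X-UU^T)\|_F^2, \tag{1.1}
$$
where $\mathcal P_E$ sets the entries outside $E$ to zero. They proved an exact penalty property for a two-factor reformulation. Assuming that $E$ contains the diagonal, they also showed that their alternating iterates are bounded and have stationary limit points. Their experiments locate a critical observation density for exact recovery and show that recovery depends on $n$ and $r$. Their theory does not address recovery.

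Low-rank matrix completion [2, 4, 8] offers one answer. Recent work obtains exact recovery of incoherent matrices from $O(r\log n)$ entries per row [9, 22]. No guarantee of this kind can go below order $r$ per row, since positive semidefinite matrices of rank $r$ have $nr-\binom r2$ degrees of freedom. For overlapping clusters with Bernoulli memberships, the recovery algorithm of Huleihel et al. [11] likewise queries at least $r$ exact similarities for a typical node.

Less is known about what nonnegative factors add. Uniqueness of a fully observed factorization is studied in [10, 13], and Chen et al. [3] recover a random sparse Boolean factor from its full Gram matrix. With missing entries, Xu et al. [21] give an algorithm, and Kubjas and Metsälampi [15] study the geometry of completions of low nonnegative rank. Soni et al. [19] bound the estimation error when one factor is sparse and sparsity is explicitly penalized. For linear systems, nonnegativity alone can replace a sparsity penalty [6]. To our knowledge, no earlier result shows that (1.1) recovers a factor exactly from $o(r)$ random entries per row.

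The question of this paper is how many observations (1.1) needs when each node belongs to about $s$ of the $r$ communities. The answer is neither the rank $r$ nor the number $s$ of unknown weights per node.

### 1.2. Contributions

All results concern the noiseless random model of Section 2. The diagonal is observed, about $d$ other entries per row are observed, and $r$ is superpolylogarithmic in $n$ and at most $n^{1/4}$.

- **Sparse overlap.** If $\log^2n\le s=o(\sqrt r)$, exact recovery has a sharp threshold at $d=\frac r{2s}\log(nrs)$ (Theorem 1).
- **Dense overlap.** If $\sqrt r\log n\le s=o(r)$, recovery holds for $d\ge\sqrt{rs}\log^5n$ (Theorem 2) and fails for $d\le\sqrt{rs}/\log^5n$ (Theorem 3). Here the diagonal assumption of [16] is essential: without it, recovery fails up to $d=r/\log^2n$ (Remark 1).
- **An algorithm.** Under sparse overlap with atomless weights, the factor can be computed with $n^{O(1/\epsilon)}$ exact arithmetic operations when $d\ge n^\epsilon r/s$ (Theorem 4).

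For $s=r^\gamma$, the critical number of observations per node is thus
$$
r^{\,1-\gamma+o(1)}\quad(0<\gamma<\tfrac12),\qquad\qquad r^{\,(1+\gamma)/2+o(1)}\quad(\tfrac12<\gamma<1).
$$

The two exponents have different causes. Under sparse overlap most observations are zeros, and each zero excludes about $s$ memberships. Under dense overlap there are no zeros. The diagonal then caps the entries of $U$ at about $\sqrt s$, and the mean of the data caps its typical row sum at about $s$. One entry of size $\sqrt s$, paired with $d$ entries of size $s/d$, shifts $d$ observations by $s^{3/2}/d$ each. This can imitate the fluctuations of $X$, which have size $s/\sqrt r$, when $d\lesssim\sqrt{rs}$.

### 1.3. Outline of the Paper

Section 2 defines the model. Sections 3 and 4 treat sparse and dense overlap. Section 5 presents the algorithm, and Section 6 lists the remaining questions.

## 2. Masked SymNMF with Random Overlapping Communities

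### 2.1. From Memberships to Observations

Fix a probability law on $(0,1]$. Let $Z_{ia}=\xi_{ia}w_{ia}$ for $i\in[n]$ and $a\in[r]$, where $\xi_{ia}$ is Bernoulli$(\theta)$, $w_{ia}$ has the fixed law, and all these variables are independent. Put $X=ZZ^T$. Community $a$ is $V_a=\{i:\xi_{ia}=1\}$, and the memberships of node $i$ are $S_i=\{a:\xi_{ia}=1\}$. The expected sizes of $S_i$, $V_a$ and $S_i\cap S_j$ are
$$
s=r\theta,\qquad N=n\theta,\qquad \nu=r\theta^2=s^2/r .
$$
Write $\ell=\log n$. Throughout, $n\to\infty$ and
$$
r\le n^{1/4},\qquad \frac{\log r}{\log\log n}\to\infty,\qquad \ell^2\le s=o(r). \tag{2.1}
$$

Let $G$ be an independent random graph on $[n]$ with edge probability $p=d/n$. The mask $E$ consists of the edges of $G$, in both orientations, and the diagonal.

The minimum in (1.1) is zero, and we call a global minimizer a *solution*. Masked SymNMF *recovers* $Z$ if every solution is a column permutation of $Z$. It *fails* if some solution has $UU^T\ne X$. Adding observations can only remove solutions, so it suffices to prove each threshold statement at the boundary value of $d$.

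For every $\lambda>0$, the two-factor objective $\frac12\|\mathcal P_E(X-UV^T)\|_F^2+\frac\lambda2\|U-V\|_F^2$ of [16] also has minimum zero. Its global minimizers are the pairs $(U,U)$ with $U$ a solution, so the thresholds apply to it unchanged.

### 2.2. Notation and Probabilistic Tools

Rows of $Z$ are written $Z_i$ and columns $z_a$, and similarly for other matrices. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Positive constants $c,C$ may depend on the weight law and on fixed parameters. "W.h.p." means with probability tending to one. We use three standard estimates.

- **Bernstein's inequality** [20]. Let $Y_k$ be independent centered symmetric $m\times m$ matrices with $\|Y_k\|\le M$ and $\|\sum\mathbb EY_k^2\|\le\sigma^2$. Then $\|\sum Y_k\|\le C(\sigma\sqrt t+Mt)$ with probability at least $1-2me^{-t}$. The scalar case is $m=1$.
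- **Binomial tails.** If $Y$ is binomial with mean $\mu$, then $\mathbb P(Y\ge t)\le(e\mu/t)^t$. For $t\le\mu$, also $\mathbb P(Y\le t)\le e^{-\mu}(e\mu/t)^t$.
- **Bounded differences** [18]. In a product of $n$ probability spaces, let $\mathcal A$ have probability at least $1/2$. The Hamming distance from a random point to $\mathcal A$ exceeds $\sqrt n+t$ with probability at most $e^{-2t^2/n}$.

By Bernstein's inequality and (2.1), w.h.p., for all $i$ and all $a\ne b$,
$$
|S_i|=(1+o(1))s,\qquad |V_a|=N+O(\sqrt{N\ell}),\qquad |V_a\cap V_b|\le2N\theta. \tag{2.2}
$$
When estimating probabilities over $G$, we condition on a factor $Z$ with all the stated high-probability properties.

## 3. Sharp Threshold under Sparse Overlap

### 3.1. Problem Statement

In this section $\nu\to0$. Let $D=pN=d\theta$ be the expected number of neighbors of a node in one community.

Call $j\in V_a\setminus\{i\}$ a *candidate* for the pair $(i,a)$ if $S_i\cap S_j\subseteq\{a\}$. By (2.2), all but $O(sN\theta)=o(N)$ nodes of $V_a$ are candidates. A candidate adjacent to $i$ is a *witness*, and it reveals $X_{ij}=Z_{ia}Z_{ja}$.

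An edge $ij$ is a *zero edge* if $X_{ij}=0$, and it is *pure for $a$* if $S_i\cap S_j=\{a\}$. A witness gives a zero edge if $i\notin V_a$ and a pure edge if $i\in V_a$.

The support of a column of a solution spans no zero edge, and the $r$ supports together cover all other edges. We show that only the true communities can do this. The argument is in the spirit of stability results for independent sets in random Kneser graphs [1].

### 3.2. Sets without Zero Edges

In Lemmas 1 and 2, let $D=\frac{1+\epsilon}2\log(nrs)$ with $\epsilon\in(0,1)$ fixed, so that $\ell/2\le D\le2\ell$. For a small constant $\delta=\delta(\epsilon)>0$, call $(i,a)$ *weak* if it has fewer than $2\delta D$ witnesses. Let $\Lambda$ be the set of nodes with no weak pair.

**Lemma 1 (Properties of the Mask).** Each of the following holds w.h.p.

(a) Every node has at most two weak pairs. If it has two, it belongs to neither of the two communities.

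(b) Only $o(N)$ nodes lie outside $\Lambda$, and every node has at most eight neighbors outside $\Lambda$.

(c) Every node has $O(D)$ neighbors in each $V_a$, and $o(D)$ neighbors in each $V_a\cap V_b$ with $a\neq b$.

(d) For fixed $\eta>0$ and a suitable $\gamma=\gamma(\eta)>0$, every set $T$ with $|T|\le\gamma N$ spans at most $\eta D|T|$ edges.

(e) For fixed $\gamma>0$, whenever $A\subseteq V_a$ and $B\subseteq V_b$ have size at least $\gamma N$, some pair $(i,b)$ with $i\in A$ has a witness in $B$. Here $a=b$ is allowed.

**Proof.** For small $\delta$, the binomial lower tail shows that a pair is weak with probability at most $\omega=(nrs)^{-1/2-\epsilon/4}$. This remains true if any prescribed $o(N)$ candidates are ignored. Ignoring the intersections of communities makes the counts at one node independent. Hence two or three given pairs at one node are all weak with probability at most $\omega^2$ or $\omega^3$. Since $nsr\omega^2\to0$ and $nr^3\omega^3\to0$, (a) follows.

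The expected number of nodes outside $\Lambda$ is at most $nr\omega=o(N)$. Given a node and nine possible neighbors, ignore the edges among these ten nodes when counting witnesses. By independence, the probability that some node has nine neighbors outside $\Lambda$ is at most $n(dr\omega)^9$. As $dr\omega\le Ds^{-3/2}r^{3/2}n^{-1/2}\le n^{-1/8}$, this proves (b).

Part (c) follows from (2.2) and the binomial upper tail. A given $T$ violates (d) with probability at most $(e\gamma/\eta)^{\eta D|T|}\le n^{-2|T|}$ for small $\gamma$, and we sum over $T$. In (e), at least $\gamma^2N^2/3$ node pairs would supply a witness. The failure probability is therefore at most $r^216^Ne^{-\gamma^2ND/3}\to0$. ∎

By (b), every pair $(i,a)$ with $i\in\Lambda$ has at least $\delta D$ witnesses in $\Lambda$.

**Lemma 2 (Stability of Supports).** Fix $\eta>0$. W.h.p., every $T\subseteq\Lambda$ that spans no zero edge admits a community $a$ with the following property. If $M=(V_a\cap\Lambda)\setminus T$, then at most $\eta D|M|$ edges spanned by $T$ have an endpoint outside $V_a$.

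**Proof.** We call these edges *stray*. Bernstein's inequality and a union bound give, w.h.p. for all $T\subseteq[n]$ and $A\subseteq[r]$,
$$
\sum_{a\in A}|T\cap V_a|\le2\theta|T||A|+C(|T|+|A|)\ell .
$$
Suppose $|T|\le11N$, and let $x_1\ge x_2\ge\cdots$ be the numbers $|T\cap V_a|$. The display gives $x_k\le CN(\theta+\ell/k)$. With $k_0=\lfloor\theta^{-1/2}\rfloor$ and $\theta\le r^{-1/2}$, it follows that
$$
\sum_{k>k_0}x_k^2\le CN^2(\nu+\ell^2\sqrt\theta)=o(N^2).
$$
Inclusion–exclusion and (2.2) give $\sum_{k\le k_0}x_k\le|T|+k_0^2N\theta\le12N$. Consequently,
$$
\sum_{k\ge1}x_k^2\le13N^2,\qquad \sum_{k\ge2}x_k^2\le12Nx_2+o(N^2). \tag{3.1}
$$

By the first bound, a set of $\lceil10N\rceil$ nodes contains at least $40N^2$ pairs with $X_{ij}=0$. None is observed with probability at most $e^{-40ND}\le n^{-20N}$. So w.h.p. every set without zero edges has at most $10N$ nodes.

For such a set $T$, Lemma 1(e) and (2.2) give $x_2=o(N)$, uniformly in $T$. Let $a$ attain $x_1$. By (3.1), only $o(N^2)$ pairs in $T$ have $X_{ij}>0$ and are not contained in $V_a$. The binomial upper tail and a union bound over at most $n^{11N}$ sets show that only $o(ND)$ of these pairs are edges. Thus $T$ has $o(ND)$ stray edges.

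Choose a small $\eta'<\delta/2$ and take $\gamma=\gamma(\eta')$ from Lemma 1(d). If $|M|\ge\gamma N/2$, we are done. Otherwise put $O=T\setminus V_a$. Each $i\in O$ has at least $\delta D$ witnesses for $(i,a)$ in $\Lambda$. They give zero edges, so they all lie in $M$. In particular, $M=\emptyset$ implies $O=\emptyset$.

If $M\neq\emptyset$, take $O'\subseteq O$ of size $\min(|O|,|M|)$. Lemma 1(d), applied to $O'\cup M$, gives $\delta D|O'|\le2\eta'D|M|$. Hence $O'=O$ and $|O|\le2\eta'|M|/\delta$. By Lemma 1(c) and (d), there are at most $CD|O|$ stray edges. This is at most $\eta D|M|$ for small $\eta'$. ∎

### 3.3. The Threshold

**Theorem 1.** Assume (2.1) and $s=o(\sqrt r)$. Put $d_*=\frac r{2s}\log(nrs)$ and fix $\epsilon\in(0,1)$. If $d\ge(1+\epsilon)d_*$, Masked SymNMF recovers $Z$ w.h.p. If $d\le(1-\epsilon)d_*$, it fails w.h.p.

**Proof.** First let $d=(1+\epsilon)d_*$, and let $U$ be a solution.

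*Supports on $\Lambda$.* The set $T_k=\{i\in\Lambda:U_{ik}>0\}$ spans no zero edge. Apply Lemma 2 with $\eta=\delta/20$ to obtain $a(k)$ and $M_k$. Let $b$ be the number of communities not of the form $a(k)$. Let $J$ be the set of columns $k$ that share $a(k)$ with no other column. At most $2b$ columns lie outside $J$.

An edge within $\Lambda$ that is pure for $a$ lies in some $T_k$, and it is stray there if $a(k)\ne a$. So all such edges of an unassigned community are stray for some column. For $k\in J$, the same holds for those pure for $a(k)$ with an endpoint in $M_k$. Since $N/2\le|V_a\cap\Lambda|\le2N$, counting stray edges gives
$$
\frac{\delta D}2\Big(\frac{bN}2+\sum_{k\in J}|M_k|\Big)\le\eta D\Big(4bN+\sum_{k\in J}|M_k|\Big).
$$
Thus $b=0$ and every $M_k$ is empty. As in Lemma 2, every $T_k\setminus V_{a(k)}$ is then empty too. After permuting columns, $T_a=V_a\cap\Lambda$.

*Values on $\Lambda$.* For $i\in V_a\cap\Lambda$ put $\rho_i=U_{ia}/Z_{ia}$. On pure edges, $\rho_i\rho_j=1$. The sets $\{\rho>1\}$ and $\{\rho<1\}$ span no pure edge, so both have size $o(N)$ by Lemma 1(e). Each node of their union has at least $\delta D$ neighbors in the union. By Lemma 1(d) the union is empty. Hence $U_i=Z_i$ for $i\in\Lambda$.

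*The other rows.* Let $i\notin\Lambda$, and suppose $(i,a)$ is not weak. By Lemma 1(a)–(c), it has a witness $j\in\Lambda$ outside the communities that are weak for $i$. If $a\notin S_i$, then $0=X_{ij}\ge U_{ia}Z_{ja}$, so $U_{ia}=0$. Once these zeros are known, for $a\in S_i$ the equation on $ij$ reads $U_{ia}Z_{ja}=Z_{ia}Z_{ja}$.

The diagonal now gives $\sum U_{ia}^2=\sum Z_{ia}^2$, with both sums over the weak pairs of $i$. By Lemma 1(a), either there is one term or the right side is zero. So $U_i=Z_i$, and $U=Z$.

*Failure.* Let $D=\frac{1-\epsilon}2\log(nrs)$. Let $Y$ count the triples $(i,a,b)$ such that $a\in S_i$, $b\notin S_i$, and $i$ has no neighbor in $V_a\cup V_b$. By (2.2), a node has no neighbor in $k\le4$ given communities with probability $(1+o(1))e^{-kD}$. Thus $\mathbb EY\sim nrs\,e^{-2D}\to\infty$. Events at different nodes share at most one possible edge, so
$$
\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le O(p)+C\,\frac{1+re^{-D}+rs\,e^{-2D}}{nrs\,e^{-2D}}\to0 .
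$$
Such a triple therefore exists w.h.p. Moving the entry $Z_{ia}$ to position $(i,b)$ preserves all observations, but changes $X_{ij}$ for $j\in V_b\setminus V_a$. ∎

## 4. Threshold under Dense Overlap

In this section $\nu\ge\ell^2$. We first build a quadratic form that is nonnegative on $\mathbb R_+^n$ and vanishes there only on multiples of the columns of $Z$. We then move it onto the mask. The sampled form can be negative, but only on columns that represent no community, and we exclude these because there are exactly $r$ columns.

### 4.1. A Copositive Certificate

Put $\alpha=\mathbb Ew_{ia}$, $v_0=\operatorname{Var}Z_{ia}\asymp\theta$ and $t_a=\|z_a\|_1$. Let $\bar Z$ have columns $\bar z_a=z_a-(t_a/n)\mathbf 1$, and let $\Gamma_{ia}=(\xi_{ia}-\theta)/(1-\theta)$. Scalar Bernstein gives, w.h.p. for all $i\ne j$ and $a\ne b$,
$$
\begin{gathered}
|S_i\cap S_j|\le2\nu,\qquad \|\Gamma_i\|^2\le Cs,\qquad |\langle\Gamma_i,\Gamma_j\rangle|+|\langle Z_i-\alpha\theta\mathbf 1,\Gamma_j\rangle|\le C\sqrt{\nu\ell},\\
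t_a=\alpha N+O(\sqrt{N\ell}),\qquad |(\Gamma^TZ)_{ab}|\le C\theta\sqrt{n\ell}.
\end{gathered}\tag{4.1}
$$
Let $A$ be one of the row sets $[n]$, $V_a$, $V_a^c$, and delete column $a$ in the last two cases. Applying Bernstein's inequality entrywise and summing along rows gives, w.h.p.,
$$
\Big\|Z_A^TZ_A-|A|(v_0I+\alpha^2\theta^2\mathbf 1\mathbf 1^T)\Big\|+\Big\|\Gamma_A^T\Gamma_A-\tfrac{|A|\theta}{1-\theta}I\Big\|\le Cr\theta\sqrt{|A|\ell}=o(\theta|A|). \tag{4.2}
$$
With (4.1), this also yields $\|\bar Z^T\bar Z-nv_0I\|\le CN\sqrt\ell/r$.

Set $\tau=C_0\sqrt{\nu\ell}/N=C_0\sqrt{r\ell}/n$ for a large constant $C_0$. Define
$$
\mathcal T=\{HZ^T+ZH^T:\ H_{ia}=0\text{ whenever }\xi_{ia}=0\},
$$
with orthogonal projection $\mathcal P_{\mathcal T}$. A symmetric matrix $Q$ is orthogonal to $\mathcal T$ exactly when $Qz_a$ vanishes on $V_a$ for every $a$. Note that $X\in\mathcal T$.

**Lemma 3 (Dual Vectors).** W.h.p. there is a matrix $F=[f_1,\dots,f_r]$ for which the following hold.

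(a) $f_a=1$ on $V_a$, $\langle f_a,z_b\rangle=t_a\mathbb 1_{a=b}$, and $\|F-\Gamma\|_\infty\le C\sqrt\ell/r$.

(b) $\|\mathcal P_{\mathcal T}Q\|_F\le CN^{-1/2}\|\xi\circ(QZ)\|_F$ for every symmetric $Q$, where $\circ$ is the entrywise product.

(c) For every nonempty $B\subseteq[r]$, the entries of $A_B=N^{-1}\sum_{a\in B}f_af_a^T$ are at most $Cs/N$ in absolute value. At most $n|B|$ of its off-diagonal entries exceed $\tau$ in absolute value.

**Proof.** (a) Column $a$ of $\Gamma$ equals one on $V_a$. Add to it the shortest vector supported on $V_a^c$ that cancels its inner products with $z_b$ for $b\ne a$. By (4.1) and (4.2), this vector is $Z_{V_a^c}y$ with $\|y\|\le C\sqrt{r\ell/n}$. Its entries are at most $\sqrt{2s}\|y\|\le C\sqrt\ell/r$.

We record some consequences. We have $|f_a|\le2\theta$ off $V_a$, $\|F-\Gamma\|=o(\sqrt N)$, $\|F\|^2\le CN$ and $\|F_i\|^2\le Cs$. Replacing $\Gamma$ by $F$ changes the row inner products in (4.1) by $O(\sqrt\ell)$, even when they are restricted to a subset of coordinates.

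(b) Let $Y=HZ^T+ZH^T\in\mathcal T$. Then $Yf_a=y'+y''$, where
$$
y'=t_ah_a+\langle\mathbf 1,h_a\rangle z_a,\qquad y''=\sum_{b\ne a}\langle h_b,f_a\rangle z_b .
$$
The vector $y'$ is supported on $V_a$, and (4.2) gives $\|y''_{V_a}\|\le\|y''_{V_a^c}\|\le\|Yf_a\|$. Hence $\|y'\|\le2\|Yf_a\|$. Since $\langle\mathbf 1,y'\rangle=2t_a\langle\mathbf 1,h_a\rangle$, the second term of $y'$ has norm at most $C\|y'\|$. So $N\|h_a\|\le C\|Yf_a\|$.

Summing squares gives $N\|H\|_F^2\le C\|Y\|_F^2$. Part (b) now follows from $\langle Q,Y\rangle=2\langle\xi\circ(QZ),H\rangle$.

(c) The first claim follows from $\|F_i\|^2\le Cs$. Fix $B$ and condition on a row $i$ with $|S_i|\le2s$. The sums $\sum_{a\in B}\Gamma_{ia}\Gamma_{ja}$, for $j\ne i$, are independent and centered with variance $O(\nu)$. Each exceeds $C_0\sqrt{\nu\ell}/2$ in absolute value with probability at most $n^{-5}$. At least $|B|$ of them do so with probability at most $n^{-4|B|}$. Sum over $i$ and $B$. ∎

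For $u\in\mathbb R_+^n$, choose $a=a(u)$ maximizing $|\langle f_a,u\rangle|$, and define
$$
m=\frac{\langle f_a,u\rangle}{t_a},\qquad h=u-mz_a,\qquad x=\sum_{i\notin V_a}u_i,\qquad q(u)=\|h\|^2+|m|x+\frac{x^2}N . \tag{4.3}
$$
Thus $q(u)$ measures how far $u$ is from a multiple of a true column. The form in the next lemma is modeled on the matrices used in spectral bounds for independent sets [17].

**Lemma 4 (Copositive Certificate).** W.h.p. there is a symmetric matrix $Q^*\perp\mathcal T$, depending only on $Z$, whose off-diagonal entries are at most $\tau$ in absolute value and which satisfies $u^TQ^*u\ge c\,q(u)$ for all $u\ge0$.

**Proof.** Let $\Pi=\mathbf 1\mathbf 1^T/n+\sum_a\bar z_af_a^T/t_a$, so that $\Pi z_a=z_a$. For a small constant $\kappa>0$, put
$$
Q^*=\frac1N(\mathbf 1\mathbf 1^T-FF^T)+\kappa(I-\Pi)^T(I-\Pi).
$$
Then $Q^*z_a=(t_a/N)(\mathbf 1-f_a)$ vanishes on $V_a$, so $Q^*\perp\mathcal T$.

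*Entries.* We have $\Pi^T\Pi=\mathbf 1\mathbf 1^T/n+F\Sigma F^T$, where $\Sigma_{ab}=\langle\bar z_a,\bar z_b\rangle/(t_at_b)$. By (4.1) and (4.2),
$$
\Big\|\Sigma-\frac{nv_0}{\alpha^2N^2}I\Big\|\le\frac{C\sqrt\ell}{rN},\qquad \frac{\bar Z_{ia}}{t_a}=\frac{Z_{ia}-\alpha\theta}{\alpha N}+Z_{ia}\,O(\sqrt\ell\,N^{-3/2}).
$$
Hence the off-diagonal entries of $FF^T/N$, $\Pi$ and $\Pi^T\Pi$ are $O(\sqrt{\nu\ell}/N)$. This gives the entry bound.

*A tail estimate.* We claim that w.h.p., for all $\gamma\in\mathbb R^r$,
$$
\|(\Gamma\gamma-\zeta\mathbf 1)_+\|^2\le CN\theta\|\gamma\|^2,\qquad \zeta=\|\gamma\|_\infty+\|\gamma\|/4 . \tag{4.4}
$$
Take $\|\gamma\|=1$. Let $\phi=\langle\Gamma_1,\gamma\rangle$, $\phi_b=\phi-\gamma_b\Gamma_{1b}$ and $\psi(t)=(t-\zeta)_+$. Then
$$
\mathbb E\psi(\phi)^2\le\mathbb E[\phi\,\psi(\phi)]=\theta\sum_b\gamma_b\,\mathbb E\Big[\psi(\phi_b+\gamma_b)-\psi\big(\phi_b-\tfrac{\theta\gamma_b}{1-\theta}\big)\Big]\le2\theta\sum_b\gamma_b^2\,\mathbb P(\phi_b>\tfrac14).
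$$
By Chebyshev's inequality, this is at most $C\theta^2$. Also $\psi(\phi)^2\le r$. Bernstein's inequality therefore bounds the left side of (4.4) by $Cn\theta^2+Cr^2\ell\le CN\theta$ on an $n^{-2}$-net of the sphere. The vector in (4.4) is $C\sqrt{nr}$-Lipschitz in $\gamma$, so the claim follows.

*Positivity.* Let $u\ge0$ and $\beta=F^Tu$, with $a,m,h,x$ as in (4.3). The vector $\gamma=F^Th$ is $\beta$ with coordinate $a$ set to zero. Put
$$
x'=\langle\mathbf 1,h\rangle=\|u\|_1-\beta_a=\langle\mathbf 1-f_a,u\rangle=(1+o(1))x .
$$
If $\beta_a<0$, then $|\beta_a|\le2\theta\|u\|_1\le2\theta x'$. So in all cases $\beta_a\ge|\beta_a|-4\theta x'$.

We next bound $\|\gamma\|^2=\langle h,F\gamma\rangle$. The vector $(F-\Gamma)\gamma$ has norm $o(\sqrt N)\|\gamma\|$. By (4.2), so does the restriction of $\Gamma\gamma$ to $V_a$. Off $V_a$ we have $h=u\ge0$ and can use (4.4). Therefore
$$
\|\gamma\|^2\le\big(|\beta_a|+\|\gamma\|/4\big)x+o(\sqrt N)\|h\|\|\gamma\| .
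$$
The arithmetic–geometric mean inequality turns this into
$$
\|\gamma\|^2\le\tfrac43|\beta_a|x+\tfrac16x^2+o(N)\|h\|^2 . \tag{4.5}
$$

Finally, $\|(I-\Pi)u\|^2=\|(I-\Pi)h\|^2\ge\frac12\|h\|^2-\|\Pi h\|^2$, and $\|\Pi h\|^2\le x'^2/n+C_1\|\gamma\|^2/N$. With $\kappa=1/(4C_1)$, we obtain
$$
N\,u^TQ^*u\ge(2-o(1))|\beta_a|x+(1-o(1))x^2-\tfrac54\|\gamma\|^2+\tfrac\kappa2N\|h\|^2 .
$$
Substituting (4.5) and $|\beta_a|=t_a|m|$ completes the proof. ∎

### 4.2. Moving a Certificate onto the Mask

We use the golfing scheme of Gross [8] on $\mathcal T$, whose dimension is only about $ns$. The spectral norm of the sampling error is too large to be useful at our density. We bound this error on level sets instead, as in discrepancy arguments for sparse graphs [7].

**Lemma 5 (Sampled Certificate).** Let $d=\sqrt{rs}\,\ell^5$. Fix a symmetric $Q$ whose off-diagonal entries are at most $\tau$ in absolute value. With probability $1-O(n^{-2})$ over $G$, the map $\mathcal P_E$ is injective on $\mathcal T$, and there is a symmetric $\Omega$ supported on $E$ such that:

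(a) $\Omega-Q\perp\mathcal T$;

(b) $\sum_{j\ne i}|\Omega_{ij}|\le C\sqrt{r\ell}$ for every $i$;

(c) $|u^T(\Omega-Q)u|\le\varepsilon_n\,(q(u)+x)$ for all $u\in[0,\sqrt{2s}]^n$, with $x$ as in (4.3).

Here $\varepsilon_n=C(\theta^{1/4}+\ell^{-2})\to0$, and the constants do not depend on $Q$.

**Proof.** Put $K=\lceil30\ell\rceil$ and $p'=p/K$. Couple $G$ so that it contains independent random graphs $G_1,\dots,G_K$ with edge probability $p'$. Let $\mathcal R_t$ keep the diagonal of a matrix, divide its entries on $G_t$ by $p'$, and erase the rest. Starting from $Q_0=Q$, define
$$
W_t=(\mathcal R_t-I)Q_{t-1},\qquad Q_t=-\mathcal P_{\mathcal T}W_t .
$$
Set $\tau_t=2^{1-t}\tau$, $\eta_t=\tau_t\sqrt{N\ell/p'}$ and $\rho_t=\tau_t\ell/p'$. Our choice of $d$ gives
$$
\frac{s\ell}{np'}=o(1),\qquad \rho_t\le\eta_t\le C2^{-t}\theta^{1/4}/\ell,\qquad \rho_t\sqrt s\le C2^{-t}\ell^{-2}. \tag{4.6}
$$
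We show inductively that the off-diagonal entries of $Q_{t-1}$ are at most $\tau_t$. Each estimate in Steps 1 and 2 is conditional on the earlier graphs and fails with probability $O(n^{-5})$. Fix $u$ as in (c). Since $\|f_a\|_1\le4N$, we have $\|h\|_\infty\le C\sqrt s$. Also $\|h\|_1^2\le C(N\|h\|^2+x^2)$. The events used below do not depend on $u$.

*Step 1: the matrices $Q_t$.* Write $y\vee v=yv^T+vy^T$. By Lemma 3(b) and (4.1), for $i\ne j$,
$$
\|\mathcal P_{\mathcal T}(e_i\vee e_j)\|_F^2\le C\nu/N=Cs/n . \tag{4.7}
$$
For a fixed symmetric $A$, apply scalar Bernstein to $\langle\mathcal P_{\mathcal T}A,W_t\rangle$. By (4.6) and (4.7),
$$
|\langle A,Q_t\rangle|\le C\tau_t\sqrt{\ell/p'}\;\|\mathcal P_{\mathcal T}A\|_F .
$$
The choice $A=e_i\vee e_j$ closes the induction. The choices $e_i\vee z_a$ and $e_i\vee\mathbf 1$ give $\|Q_tZ\|_\infty\le C\eta_t$ and $\|Q_t\mathbf 1\|_\infty\le C\eta_t/\sqrt\theta$.

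For a unit vector $v\perp\mathbf 1$, we have $\|Z^Tv\|^2=\|\bar Z^Tv\|^2\le CN$. Lemma 3(b) then gives
$$
\sum_{i<j}\|[\mathcal P_{\mathcal T}(e_i\vee e_j)]v\|^2\le\sum_k\|\mathcal P_{\mathcal T}(e_k\vee v)\|_F^2\le\frac CN\big(N\|Z^Tv\|^2+sN\big)\le CN .
$$
By matrix Bernstein, the compression of $Q_t$ to $\mathbf 1^\perp$ has norm at most $C\eta_t$. Separating the mean of $h$ yields
$$
|h^TQ_th|\le C\eta_t\big(\|h\|^2+\|h\|_1^2/N\big)\le C\eta_t\,q(u). \tag{4.8}
$$

*Step 2: the matrices $W_t$.* Scalar Bernstein gives $\|W_tZ\|_\infty\le C\eta_t$ and $\sum_{j\in V_a}|(W_t)_{ij}|\le C\tau_tN$ for all $i,a$. Used with exponent $C|B|\ell$, it also gives, simultaneously for all node sets with $1\le|A|\le|B|$,
$$
|\mathbf 1_A^TW_t\mathbf 1_B|\le C\eta_t\sqrt{|A|/N}\;|B|+C\rho_t|B| . \tag{4.9}
$$
If $B\subseteq V_a$, the left side is also at most $C\tau_tN|A|$. The geometric mean of $\rho_t|B|$ and $\tau_tN|A|$ is $\eta_t\sqrt{|A||B|}$. So in this case
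$$
|\mathbf 1_A^TW_t\mathbf 1_B|\le C\eta_t\sqrt{|A||B|} . \tag{4.10}
$$

Split $h$ into its positive and negative parts on $V_a$ and its nonnegative part off $V_a$. Write each part as $y=\int_0^\infty\mathbf 1_{\{y>\sigma\}}\,d\sigma$. Sorting the entries and applying Cauchy–Schwarz gives $\int_0^\infty|\{y>\sigma\}|^{1/2}d\sigma\le C\sqrt\ell\,\|y\|$.

For each pair of level sets, use (4.10) if the larger set lies in $V_a$, and (4.9) otherwise. The sizes of the level sets off $V_a$ integrate to $x$. Hence
$$
|h^TW_th|\le C\eta_t\ell\,\|h\|^2+C\eta_t\sqrt{\ell/N}\,\|h\|\,x+C\rho_t\|h\|_\infty\,x . \tag{4.11}
$$
The last term is the one that requires $d\gg\sqrt{rs}$.

*Step 3: exact correction.* By (4.7) and matrix Bernstein, $\|\mathcal P_{\mathcal T}(\mathcal R_1-I)\mathcal P_{\mathcal T}\|\le1/2$ with probability $1-O(n^{-5})$. This proves injectivity. It also provides $Y\in\mathcal T$ with $\mathcal P_{\mathcal T}\mathcal R_1Y=Q_K$ and $\|Y\|_F\le2\|Q_K\|_F\le2n\tau_K/p'$. Put $\Omega=\sum_{t=1}^K\mathcal R_tQ_{t-1}+\mathcal R_1Y$. Then
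$$
\Xi:=\Omega-Q=\sum_{t=1}^K(W_t+Q_t)+(\mathcal R_1Y-Q_K).
$$
Each bracket is orthogonal to $\mathcal T$, and the last has Frobenius norm at most $n^{-10}$. This proves (a). Part (b) holds because, with probability $1-O(n^{-5})$, every $G_t$ has maximum degree at most $2np'$.

Since $\Xi z_a$ vanishes on $V_a$, we have $|u^T\Xi u|\le2|m|x\|\Xi Z\|_\infty+|h^T\Xi h|$. Part (c) follows from (4.6), (4.8) and (4.11). ∎

### 4.3. Recovery above the Threshold

**Theorem 2.** Assume (2.1) and $s\ge\sqrt r\log n$. If $d\ge\sqrt{rs}\log^5n$, Masked SymNMF recovers $Z$ w.h.p.

**Proof.** Take $d=\sqrt{rs}\,\ell^5$. Let $U$ be a solution and put $\Delta=UU^T-X$. The diagonal equations give $\|U\|_\infty\le\sqrt{2s}$ and $\|\Delta\|_\infty\le2s$. Define $a(k),m_k,h_k,x_k,q_k$ from the column $u_k$ by (4.3).

Call column $k$ *idle* if $|m_k|<\sqrt{\varepsilon_n}$. Let $B$ be the set of communities that are not $a(k)$ for any non-idle column. Since $U$ has $r$ columns, at most $|B|$ are idle. A non-idle column satisfies $\varepsilon_nx_k\le\sqrt{\varepsilon_n}\,q_k$, and every column satisfies $x_k\le q_k+N$. Thus
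$$
\varepsilon_n\sum_k(q_k+x_k)\le3\sqrt{\varepsilon_n}\sum_kq_k+\varepsilon_nN|B| . \tag{4.12}
$$

Apply Lemma 5 to $Q^*$. We have $\langle\Omega,\Delta\rangle=0$ because $\Omega$ is supported on $E$, and $\langle\Omega,X\rangle=0$ because $\Omega\perp\mathcal T$. Hence $\sum_ku_k^T\Omega u_k=0$. Lemma 4, Lemma 5(c) and (4.12) imply
$$
\sum_kq_k\le C\varepsilon_nN|B| . \tag{4.13}
$$

Suppose $B=\emptyset$. Then $k\mapsto a(k)$ is a bijection and $u_k=m_kz_{a(k)}$. So $\Delta\in\mathcal T$, and injectivity gives $\Delta=0$. Multiplying by $f_{a(k)}$ shows $m_k=1$, as required.

It remains to exclude $B\neq\emptyset$. Since $B$ depends on $U$, we need a certificate for every set $B$ at once. Let $Q_B$ be the matrix $A_B$ of Lemma 3(c) with its off-diagonal entries of absolute value above $\tau$ erased. Then
$$
|\langle A_B-Q_B,\Delta\rangle|\le Cn|B|\cdot\frac sN\cdot s=Crs|B|=o(N|B|). \tag{4.14}
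$$

Let $\mathcal A_B$ be the set of graphs for which the conclusion of Lemma 5 holds with $Q=Q_B$. It has probability at least $1/2$. View $G$ as $n$ independent blocks, where block $i$ lists the neighbors $j<i$. By bounded differences, except with probability $n^{-2|B|}$, some $G'\in\mathcal A_B$ differs from $G$ in at most $2\sqrt{n|B|\ell}$ blocks. A union bound makes this true for all nonempty $B$ w.h.p.

Let $\Omega'$ be the certificate on $G'$. The matrix $\Delta$ vanishes on $E$, so only the changed blocks contribute to $\langle\Omega',\Delta\rangle$. By Lemma 5(b) and $n\ge r^4$,
$$
|\langle\Omega',\Delta\rangle|\le Cs\ell\sqrt{nr|B|}=o(N|B|).
$$
By Lemma 5(a), (c), (4.12) and (4.13), also $|\langle\Omega'-Q_B,\Delta\rangle|=o(N|B|)$. Together with (4.14), this gives $\langle A_B,\Delta\rangle=o(N|B|)$.

On the other hand, $\langle A_B,X\rangle=\sum_{a\in B}t_a^2/N\ge cN|B|$. Only idle columns have $a(k)\in B$, so
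$$
\langle A_B,UU^T\rangle\le CN\sum_{k:\,a(k)\in B}m_k^2+C\sum_k\|h_k\|^2\le C\varepsilon_nN|B| .
$$
These two bounds contradict $\langle A_B,\Delta\rangle=o(N|B|)$. ∎

### 4.4. Failure below the Threshold

Now let $d=\sqrt{rs}/\ell^5$ and $\bar d=\lceil2d\rceil$. W.h.p. $G$ has maximum degree at most $\bar d$. Since $d\le n^{1/4}$, w.h.p. any two nodes also have at most four common neighbors. Put
$$
k=\lceil\ell\rceil,\qquad K=\lceil6\ell\rceil,\qquad R=\Big\lfloor\frac r{2k(K+1)}\Big\rfloor,\qquad L^2=\frac s{\ell^3},\qquad \delta_0=C\sqrt{\nu\ell}.
$$
The next construction stores the observations at each node in hash tables, as in the count-min sketch [5].

**Lemma 6 (Fitting Arbitrary Edge Values).** Let $G$ have the two properties above, and let $0<\delta\le\delta_0$.

(a) For any edge values $t_{ij}\in[0,\delta]$, there are $Y\in\mathbb R_+^{n\times kR}$ and $0\le\mu\le C\delta^2/\ell^6$ with $|(YY^T)_{ij}-t_{ij}-\mu|\le\delta/4$ on all edges.

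(b) If $\delta\le n^{-3}$, then for any edge values $g_{ij}\in[\delta,2\delta]$ there is $Y\in\mathbb R_+^{n\times kR}$ with $(YY^T)_{ij}=g_{ij}$ on all edges.

In both cases, $\|Y_i\|^2\le2kL^2+C\ell^3\bar d\delta^2/s$ for all $i$.

**Proof.** Give each node $\bar d$ private dummy neighbors, and write $\mathcal N(j)$ for the enlarged neighborhood. In (a), give the dummy edges values in $[0,\delta]$ so that $\sum_{i\in\mathcal N(j)}t_{ij}=\bar d\delta$ for every $j$. In (b), give them the value zero.

Color all nodes and dummies independently and uniformly by a map $\chi$ into $[R]$. For each real node $j$, set
$$
x_j=L\,e_{\chi(j)}\,\mathbb 1\{\text{no neighbor of }j\text{ in }G\text{ has color }\chi(j)\},\qquad y_j=\frac1{2kL}\sum_{i\in\mathcal N(j)}t_{ij}\,e_{\chi(i)} .
$$
Row $Y_j$ is the concatenation of $x_j+y_j$ over $k$ independent colorings. On every edge, $\langle x_i,x_j\rangle=0$.

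Since $\bar d/R=o(1)$, binomial tails give two facts w.h.p. First, no color occurs more than $\ell$ times in any $\mathcal N(j)$, which yields the row bound. Second, for each edge $ij$, the color of $i$ is repeated in $(\mathcal N(i)\cup\mathcal N(j))\setminus\{i\}$ at most $k/20$ times in total over the $k$ colorings. So, simultaneously for all $t\ge0$,
$$
\Big|\sum_{\text{colorings}}\big(\langle x_i,y_j\rangle+\langle y_i,x_j\rangle\big)-t_{ij}\Big|\le\frac{\|t\|_\infty}{20} . \tag{4.15}
$$

(a) In one coloring, condition on the colors of $\mathcal N(i)$. Each $j'\in\mathcal N(j)$ contributes a term in $[0,\ell\delta^2]$ to $(2kL)^2\langle y_i,y_j\rangle$. Apart from at most four common neighbors, these terms are independent with means $t_{j'j}\bar d\delta/R$. By Bernstein's inequality, w.h.p. on all edges,
$$
(2kL)^2\langle y_i,y_j\rangle=\frac{\bar d^2\delta^2}R+O\Big(\delta^2\big(\ell\bar d/\sqrt R+\ell^2\big)\Big).
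$$
Sum $\langle y_i,y_j\rangle$ over the colorings. The main term is $\mu=\bar d^2\delta^2/(4kL^2R)\le C\delta^2/\ell^6$. Since $\delta\le Cs\sqrt{\ell/r}$, the error is at most $C\delta\ell^{9/2}(\bar d/r+r^{-1/2})=o(\delta)$. With (4.15), this proves (a).

(b) Fix colorings satisfying the two facts. For $t$ with entries in $[0,3\delta]$, let $\Phi(t)$ be the edge values of $YY^T$. By (4.15),
$$
\|\Phi(t)-t\|_\infty\le\frac{3\delta}{20}+\frac{(3\bar d\delta)^2}{4kL^2}\le\delta . \tag{4.16}
$$
The continuous map $t\mapsto g+t-\Phi(t)$ therefore sends this cube into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(t)=g$. ∎

**Theorem 3.** Assume (2.1) and $s\ge\sqrt r\log n$. If $d\le\sqrt{rs}/\log^5n$, Masked SymNMF fails w.h.p.

**Proof.** W.h.p. $X_{ii}\ge cs$ for all $i$, and $|X_{ij}-\alpha^2\nu|\le\delta_0/2$ for $i\ne j$. We build $U$ in groups of columns.

Suppose the residual on the edges equals a constant $b$ plus values in $[0,\delta]$. Initially this holds with $b=\alpha^2\nu-\delta_0/2$ and $\delta=\delta_0$. After we append the matrix from Lemma 6(a), it holds with $b-\mu-\delta/4$ and $\delta/2$. After $K$ rounds, $\delta\le n^{-3}$. Lower the constant by $\delta$ and apply Lemma 6(b). The residual on the edges is now exactly constant.

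The constant has decreased by $O(\delta_0+\delta_0^2/\ell^6)=o(\nu)$ in total, so it is still positive. One constant column removes it. We have used at most $r/2+1$ columns, and every row has squared norm at most
$$
2k(K+1)L^2+C\ell^3\bar d\delta_0^2/s+\nu=o(s).
$$

Finally, color $G$ properly with $\bar d+1$ colors and add one column per color. In the column of its own color, give node $i$ the entry that raises its squared norm to $X_{ii}$. This changes no edge value. Padding with zero columns gives a solution. Two nodes of the same color have $(UU^T)_{ij}\ge cs/2$, whereas $X_{ij}=O(\nu)=o(s)$. ∎

**Remark 1 (Role of the Diagonal).** If the diagonal is not observed, $L$ is unrestricted. Let $d=r/\ell^2$ and $R=\lfloor r/k\rfloor$, so that (4.15) still holds. Take $\delta=\frac23\alpha^2\nu$ and $g_{ij}=X_{ij}\in[\delta,2\delta]$. For all large $L$, (4.16) holds, and the proof of Lemma 6(b) fits every observation with rows of arbitrarily large norm. So under the assumptions of Theorem 2, recovery without the diagonal fails w.h.p. for all $d\le r/\log^2n$.

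## 5. A Polynomial-Time Algorithm under Sparse Overlap

We return to $\nu\to0$. Call an even cycle of $G$ *balanced* if its entries $X_{ij}$ are positive and the product over its odd-numbered edges equals the product over its even-numbered edges. This is the familiar cycle condition for rank-one completion [12]. We use it to separate the $r$ rank-one summands of $X$.

**Algorithm 5.1 (Cycle Separation).**

1. **Input:** the observed entries and $\epsilon>0$. Set $k=\lceil1/\epsilon\rceil$.
2. List the balanced cycles of length $2k+4$.
3. Group the edges of these cycles into classes, merging two edges whenever they lie on a common listed cycle.
4. For each class, solve $u_iu_j=X_{ij}$ on its edges with $u>0$ on its nodes, and set $u=0$ elsewhere.
5. **Output:** the matrix with these vectors as columns.

**Theorem 4.** Assume (2.1), $s=o(\sqrt r)$, and that the weight law has no atoms. Fix $\epsilon\in(0,1)$. If $d\ge n^\epsilon r/s$, then w.h.p. Algorithm 5.1 returns $Z$ up to column order. It uses $n^{O(1/\epsilon)}$ exact arithmetic operations, comparisons and square roots.

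**Proof.** *Balanced cycles.* Consider an even cycle $i_1i_2\cdots$ with positive entries, and regard its two alternating products as polynomials in the weights. Suppose they are identical. Comparing the variables that occur at each node shows that all the sets $S_{i_t}\cap S_{i_{t+1}}$ are equal.

If this common set contained $a\ne b$, the monomial using $a$ at $i_1,i_2$ and $b$ at all other nodes would occur in only one of the products. So the set is a singleton. A nonzero polynomial in independent atomless variables is almost surely nonzero. Hence, almost surely, an even cycle is balanced exactly when all its edges are pure for one community.

*Paths.* Fix distinct nodes $i,i',j,j'\in V_a$. Split the rest of $V_a$ into $2k$ layers of size at least $N/(3k)$. Explore from $i$ through the first $k$ layers along edges pure for $a$.

If the current reached set is $A\neq\emptyset$, all but $o(N)$ nodes in the next layer are candidates for at least half of $A$. Each of these is reached independently with probability at least $\min(p|A|,1)/4$. So the next reached set has size at least $c\min(D|A|,N)$, except with probability $e^{-cD}$.

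Since $D^k\ge n$, the last reached set has size at least $c^kN$. It has a pure edge to $i'$ except with probability $e^{-c'D}$. The other $k$ layers join $j$ to $j'$ in the same way. As $D\ge n^\epsilon$, w.h.p. these disjoint paths of length $k+1$ exist for all choices of $a,i,i',j,j'$.

*Output.* Any two disjoint edges pure for $a$ now lie on a balanced cycle of length $2k+4$. Two adjacent ones are both disjoint from a third. So the classes are exactly the sets of pure edges of the $r$ communities.

The class of $a$ spans $V_a$ and is connected. It is not bipartite, since all pairs of its nodes are joined by paths of the same length. An odd cycle determines one value $u_i^2$, and connectivity determines the rest. Step 4 therefore returns $z_a$. There are at most $n^{2k+4}$ cycles to examine. ∎

For example, take $r=\lfloor n^{1/4}\rfloor$ and $s=\sqrt r/\log n$. The algorithm then completes a matrix of rank $r$ from about $r^{1/2+4\epsilon}\log n$ entries per row.

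## 6. Conclusion and Future Work

For noiseless random overlapping communities with an observed diagonal and parameters satisfying (2.1), we determined how many observations per node Masked SymNMF needs. The threshold is $\frac r{2s}\log(nrs)$ when $s=o(\sqrt r)$, and it is $\sqrt{rs}$ up to logarithms when $s\ge\sqrt r\log n$.

Theorems 1–3 concern global minimizers and do not show that alternating algorithms reach them. Algorithm 5.1 relies on exact data, and we have no efficient method under dense overlap at the density of Theorem 2. Other open questions are the transition for $s$ between $\sqrt r$ and $\sqrt r\log n$, the range $r>n^{1/4}$, and the effect of noise or extra columns.
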